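# Codebook Randomized Response Is Near-Optimal for Local Differential Privacy in Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A user holds a point of a metric space and must release a nearby point under $\epsilon$-Local Differential Privacy (LDP). Distance-aware mechanisms such as Bipartite Randomized Response (BRR) can beat Generalized Randomized Response (GRR) by a factor exponential in $\epsilon$. We show that all but a constant factor of any such gain is obtained by rounding the point to a codebook and running plain GRR on the codebook. This holds for every finite metric space, prior and privacy budget. For mean squared error the best constant is exactly $2.0401\ldots$, and for expected distance it lies between $1.463$ and $1.488$. The reason is an exact correspondence: LDP mechanisms are the fractional solutions of the facility location program, and GRR on a codebook is an integral solution. The correspondence also shows that the ratio is $1$ on trees, and gives the asymptotically exact optimal error in every Euclidean dimension. Without any metric, GRR on a codebook retains a $1-1/e$ fraction of the utility of any mechanism, and reproduces the mechanism exactly with budget $\epsilon+\ln\epsilon+o(1)$. Both of these bounds are sharp.

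## 1 Introduction

Under Local Differential Privacy (LDP) [15], each user randomizes her own value before anyone collects it. The basic tool is Warner's randomized response [23] and its extension to $N$ candidates, Generalized Randomized Response (GRR) [14]. GRR gives weight $e^\epsilon$ to the true item and weight $1$ to every other item, however far away.

Zhang, Zhu, Chen and Hu [24] proposed Bipartite Randomized Response (BRR), which gives the high weight to the $m$ nearest items. On $N\to\infty$ equidistant points they proved that the error ratio of BRR to GRR tends to
$$\frac{7e^{\epsilon/2}+9}{4(e^{\epsilon/2}+1)^2}.$$
They left open how to minimize the expected error in general discrete domains under general priors. Existing results have three limitations.

- Simple optimal mechanisms for every prior are known for the 0–1 loss [7] and for the real line [8]. Those results do not cover maps, networks or embeddings.
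- A comparison with GRR does not tell how far a mechanism is from the optimum. Section 5.3 shows that BRR itself can miss it by a factor of order $e^{\epsilon/2}$.
- Structure theorems for general domains [14, 19] leave exponentially many output patterns. They do not say how much is lost by using a simple one.

In this paper we compare *all* LDP mechanisms with one simple family. *Codebook Randomized Response* (CRR) maps the value to one of $k$ codewords and applies GRR to the codeword. On the line it is the randomized response on bins of Ghazi et al. [8]. Let $\gamma_p$ be the root of
$$\gamma=1+(3^p-1)e^{-\gamma},\qquad\text{so that}\quad \gamma_1=1.4630\ldots,\quad \gamma_2=2.0401\ldots \tag{1}$$

The **main contributions** are as follows.

- We identify LDP mechanisms with fractional facility location. An optimal mechanism is a BRR with weighted candidates, and CRR is the case of integer weights (Theorem 1).
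- In every metric space, any $\epsilon$-LDP mechanism can be replaced by CRR on a random public codebook, at the same $\epsilon$, so that the error at *every input* grows by at most a constant factor. For the loss $d^p$ with $p\ge2$, the best factor is exactly $\gamma_p$. For $p=1$ it lies in $[\gamma_1,1.488]$ (Theorem 2).
- On trees, CRR is exactly optimal for all priors and all monotone losses. No other network has this property (Theorem 3).
- We determine the optimal error on $[0,1]^n$ as $\epsilon\to\infty$, with an explicit constant for every $n$. In the plane, the expected distance of the best CRR exceeds it by about $0.19\%$ (Theorem 4).
- For arbitrary utilities we determine the price of using CRR: a factor $1-1/e$ in utility, or an additional $\ln\epsilon+o(1)$ in budget (Theorem 5).

**Roadmap.** Section 2 gives the preliminaries. Section 3 treats general metric domains. Section 4 turns to trees, continuous domains and general utilities. Section 5 evaluates the mechanisms on worst-case instances. Section 6 discusses related work and Section 7 concludes. Two longer proofs are in the appendix.

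## 2 Preliminaries

The input domain $X$ and the output domain $Y$ are finite, except in Section 4.2.

| Symbol | Definition |
|---|---|
| $a$ | $e^\epsilon-1$, where $\epsilon>0$ |
| $\ell(x,y)\ge0$ | loss of releasing $y$ when the true item is $x$ |
| $\pi$ | prior distribution on $X$ |
| $D(y)$ | $\sum_x\pi_x\ell(x,y)$, the error of always releasing $y$ |
| $Q^{(x)}(M)$ | local expected error $\sum_yM(y\mid x)\ell(x,y)$ |
| $Q_\pi(M)$ | global expected error $\sum_x\pi_xQ^{(x)}(M)$ |

### 2.1 Local Differential Privacy

**Definition 1.** A mechanism $M$ is $\epsilon$-LDP if $M(y\mid x)\le e^\epsilon M(y\mid x')$ for all $x,x',y$.

Let $\mathrm{OPT}$ be the minimum of $Q_\pi$ over all $\epsilon$-LDP mechanisms. Post-processing preserves LDP. Hence $\mathrm{OPT}$ is also the least inference error achievable with an arbitrary message space and an arbitrary estimator with values in $Y$.

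### 2.2 Codebook Randomized Response (CRR)

BRR releases each of the $m$ candidates nearest to $x$ with probability $e^\epsilon/(am+|Y|)$, and each other candidate with probability $1/(am+|Y|)$. GRR is the case $X=Y$, $m=1$.

**Definition 2.** A *codebook* is a nonempty list $S=(y_1,\dots,y_k)$ in $Y$, with repetitions allowed, together with an encoder $\phi:X\to\{1,\dots,k\}$. CRR applies $k$-ary GRR to $\phi(x)$ and releases the codeword with the resulting index. If $y$ occurs $k_y$ times in $S$, then
$$M(y\mid x)=\frac{k_y+a\,\mathbf 1[y_{\phi(x)}=y]}{a+k}. \tag{2}$$
A *mixed CRR* first draws the codebook at random, independently of $x$.

A mixed CRR is $\epsilon$-LDP even when the codebook is public. Let $\mathrm{RR}$ be the infimum of $Q_\pi$ over all CRRs. By averaging, every mixed CRR has $Q_\pi\ge\mathrm{RR}$.

### 2.3 Facility Location

Given opening costs $f_y\ge0$, the facility location program minimizes
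$$\mathrm{cost}(\mu,z)=\sum_yf_y\mu_y+\sum_{x,y}\pi_xz_{xy}\ell(x,y)$$
subject to
$$0\le z_{xy}\le\mu_y,\qquad \sum_yz_{xy}=1\quad\text{for all }x. \tag{3}$$
We call a solution of (3) a *fractional codebook* and write $|\mu|=\sum_y\mu_y\ge1$. An integral solution has all entries in $\{0,1\}$.

Let $\Gamma$ be the supremum, over instances in which $\ell$ is a metric, of the ratio of the integral optimum to the fractional optimum. Guha and Khuller [11] showed that $\Gamma\ge\gamma_1$. The algorithm of Li [17] shows that $\Gamma\le1.488$.

### 2.4 Design Consideration

To compare CRR with the optimum, we have to answer three questions.

- What replaces the uniform number $m$ of BRR in an irregular domain?
- How can an arbitrary mechanism be turned into a codebook without changing $\epsilon$?
- How large is the resulting loss, and when does it vanish?

## 3 Design of CRR in General Metric Domains

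### 3.1 LDP Mechanisms as Fractional Codebooks

For a fractional codebook $(\mu,z)$, define
$$M_{\mu,z}(y\mid x)=\frac{\mu_y+a\,z_{xy}}{a+|\mu|}. \tag{4}$$
For fixed $\mu$, the error at $x$ is smallest when $z_{x\cdot}$ takes one unit of $\mu$ in increasing order of loss. The candidates taken have weight $e^\epsilon\mu_y$, the others have weight $\mu_y$, and at most one lies in between. We call this *weighted BRR*. The choice $\mu\equiv1/m$ gives BRR, and integer weights give CRR.

**Theorem 1.** *For any loss $\ell$, the following hold.*

1) *A mechanism is $\epsilon$-LDP if and only if it has the form (4).*

2) *Given a random codebook of finite mean length, put $\mu_y=\mathbb E k_y$ and $z_{xy}=\Pr[y_{\phi(x)}=y]$. Then $M_{\mu,z}$ is a mixed CRR.*

3) *Set $f_y=(D(y)-\mathrm{OPT})/a$. These costs are nonnegative, and the facility location program has value $\mathrm{OPT}$. A fractional codebook is optimal for the program exactly when $M_{\mu,z}$ is an optimal mechanism. Moreover, $Q_\pi(M_{\mu,z})\le\mathrm{cost}(\mu,z)$ always holds.*

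*Proof.* The numerator of (4) lies in $[\mu_y,e^\epsilon\mu_y]$, so $M_{\mu,z}$ is $\epsilon$-LDP.

Conversely, let $M$ be $\epsilon$-LDP and put $b_y=e^{-\epsilon}\max_xM(y\mid x)$. Then $b_y\le M(y\mid x)\le e^\epsilon b_y$. The left inequality is strict for some pair $(x,y)$, so $b=\sum_yb_y<1$. Define
$$\mu_y=\frac{a\,b_y}{1-b},\qquad z_{xy}=\frac{M(y\mid x)-b_y}{1-b}.$$
These satisfy (3), and $a+|\mu|=a/(1-b)$. Substituting in (4) gives $M$. This proves 1).

For 2), reweight the law of the codebook by the density $(a+k)/(a+\mathbb Ek)$. The average of (2) under the new law is (4).

For 3), constant mechanisms are private, so $D(y)\ge\mathrm{OPT}$. Expanding (4) gives
$$Q_\pi(M_{\mu,z})-\mathrm{OPT}=\frac{a}{a+|\mu|}\big(\mathrm{cost}(\mu,z)-\mathrm{OPT}\big).$$
By 1), the left side is nonnegative and attains zero. All the assertions follow. ∎

The feasible region (3) does not depend on $\epsilon$. The budget enters only through the opening costs, which measure the noise that each additional codeword creates.

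### 3.2 Rounding a Fractional Codebook

Let $X$ and $Y$ lie in a metric space, and let $\ell=d^p$ with $p\ge1$. Put $\tau=3^{p-1}$. Fix $\gamma$ such that
$$\gamma-1\ \ge\ \max\big\{(3\tau-1)e^{-\gamma},\ (2\tau-1)e^{-\gamma}+e^{-1}\big\}, \tag{5}$$
and put $\beta=\min\{1,e^{\gamma-1}/\tau\}$.

Algorithm 1 is the clustered rounding of Chudak and Shmoys [4], as developed in [3, 6, 17].

> **Algorithm 1: Codebook rounding.** Input: a fractional codebook $(\mu,z)$.
>
> 1. Replace each $y$ by a separate half-open interval of length $\gamma\mu_y$.
> 2. For each $x$, arrange the intervals in increasing order of $\ell(x,\cdot)$. Let $K_x$ be the initial segment of length $1$. Let $H_x$ and $A_x$ be the maximum and the mean loss of $x$ on $K_x$.
> 3. Scan the inputs in increasing order of $\sigma_x=(2-\beta)H_x+\beta A_x$. Select $K_x$ if it is disjoint from all sets selected earlier.
> 4. Independently draw one uniform point from each selected set, and a unit-rate Poisson process on the remainder.
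> 5. Output the list $S$ of the candidates drawn, with the nearest-codeword encoder.

**Lemma 1.** *Algorithm 1 gives $\mathbb Ek_y=\gamma\mu_y$ for every $y$, and for every $x$,*
$$\mathbb E\min_{y\in S}\ell(x,y)\le\gamma\sum_yz_{xy}\ell(x,y).$$

The full proof is in Appendix A.1. In outline, the nearest length $\gamma$ around $x$ contains no drawn point with probability at most $e^{-\gamma}$. When that happens, $x$ reaches a drawn point in three steps through a selected set.

### 3.3 The Error Ratio of CRR to the Optimum

**Theorem 2.** *Let $X,Y$ lie in a metric space, let $\ell=d^p$, and let $M$ be any $\epsilon$-LDP mechanism.*

1) *If $p\ge2$, there is a mixed CRR $M'$ with the same budget such that*
$$Q^{(x)}(M')\le\gamma_p\,Q^{(x)}(M)\quad\text{for every }x.$$
*In particular, $\mathrm{RR}\le\gamma_p\,\mathrm{OPT}$ for every prior.*

2) *If $p=1$, the same statements hold with the constant $\Gamma\le1.488$.*

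3) *For every $p\ge1$, the supremum of $\mathrm{RR}/\mathrm{OPT}$ over all domains, priors and budgets is at least $\gamma_p$. It therefore equals $\gamma_p$ for $p\ge2$.*

*Proof.* Write $M=M_{\mu,z}$ and apply Theorem 1(2) to the output of Algorithm 1. By Lemma 1, the resulting mixed CRR satisfies
$$Q^{(x)}(M')=\frac{\gamma\sum_y\mu_y\ell(x,y)+a\,\mathbb E\min_{y\in S}\ell(x,y)}{a+\gamma|\mu|}\le\gamma\,Q^{(x)}(M). \tag{6}$$

For 1), it remains to check that $\gamma_p$ satisfies (5) when $\tau\ge3$. The first term of the maximum equals $\gamma_p-1$. The second is no larger exactly when $\gamma_p\le1+\ln\tau$. By (1), this is equivalent to
$$\ln\tau-(3-1/\tau)/e\ge0.$$
The left side is increasing for $\tau\ge1$, and it equals $\ln3-8/(3e)>0$ at $\tau=3$.

For 2), Theorem 1(3) gives, for each prior $\pi$, a CRR without repeated codewords whose global error is at most $\Gamma\cdot\mathrm{OPT}\le\Gamma Q_\pi(M)$. There are finitely many such CRRs. Apply the minimax theorem to the payoff $Q^{(x)}(M')-\Gamma Q^{(x)}(M)$. It gives one mixture whose payoff is nonpositive at every $x$.

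Claim 3) is proved in Section 5.1. ∎

Inequality (6) gives a constant for every $p\ge1$. For $p=1$ it gives $1.58$ without using [17].

This answers the first two questions of Section 2.4. The number $m$ is replaced by the weights $\mu$, and rounding the weights produces a codebook at the same budget. The next two sections complete the answer to the third.

## 4 Exploring the Scenarios of CRR

### 4.1 CRR in Tree Domains

A *network* is a finite connected graph with positive edge lengths and the shortest-path distance. Points may lie inside edges.

**Theorem 3.** *Let $X,Y$ be finite sets of points of a tree, and let $M$ be $\epsilon$-LDP. There is a mixed CRR $M'$ with the same budget such that, for every $x$ and $r$,*
$$\Pr_{y\sim M'(\cdot\mid x)}[d(x,y)\le r]\ \ge\ \Pr_{y\sim M(\cdot\mid x)}[d(x,y)\le r].$$
*Hence $\mathrm{RR}=\mathrm{OPT}$ for every prior and every loss that is nondecreasing in the distance.*

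*Conversely, every network with a cycle has a five-point subset $X=Y$ on which $\mathrm{RR}>\mathrm{OPT}$ for $\ell=d$, the uniform prior and all $\epsilon<\ln2$.*

*Proof.* Write $M=M_{\mu,z}$. For a closed ball $\mathbb B$ we have $\sum_{y\in\mathbb B}z_{xy}\le\min\{1,\mu(\mathbb B)\}$. By Theorem 1(2), with the nearest-codeword encoder, it suffices to find a random list $S$ such that
$$\mathbb Ek_y=\mu_y,\qquad \Pr[S\text{ meets }\mathbb B]=\min\{1,\mu(\mathbb B)\}\quad\text{for every ball }\mathbb B. \tag{7}$$
Such a list is almost surely nonempty, because $|\mu|\ge1$.

Root the tree. Suppose that $d(x,v)\le r$, and let $c$ be the lowest common ancestor of $x$ and $v$. Put $r'=r-d(x,c)+d(c,v)$, so that $r'\ge2d(c,v)$. For every point $u$ no deeper than $v$,
$$d(x,u)\le r\iff d(v,u)\le r'. \tag{8}$$
Indeed, if $u$ lies in the subtree of $c$, then $d(c,u)\le d(c,v)$ and both sides hold. Otherwise the paths from $u$ to $x$ and to $v$ pass through $c$, and $d(x,u)-r=d(v,u)-r'$.

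Split each weight $\mu_y$ into pieces of size at most $1$, and process the pieces in order of nondecreasing depth. Maintain lists $S_t$ for $t\in[0,1]$, initially empty. For a piece of size $w$ at $v$, choose a set of values $t$ of measure $w$ on which $d(v,S_t)$ is largest, and append $v$ to those lists. Here $d(v,\emptyset)=\infty$.

Let $\mathbb B$ be a ball containing $v$. By (8), the lists that currently miss $\mathbb B$ are those with $d(v,S_t)>r'$. The chosen set either contains this set or is contained in it. So the measure of the lists meeting $\mathbb B$ either grows by $w$ or reaches $1$. By induction, $S_t$ with uniform $t$ satisfies (7).

For the converse, a shortest cycle of the network is isometrically embedded. Take five equally spaced points on it, with the spacing scaled to $1$. Then $D(y)=6/5$ for all $y$. BRR with $m=3$ has error
$$\frac65-\frac{8a}{5(3a+5)}.$$
A CRR with one codeword has error $6/5$. With $k\ge2$ codewords, the mean distance to the codebook is at least $(5-k)/5$. For $a<1$, its error is therefore at least
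$$\frac65-\frac{a(k+1)}{5(a+k)}\ \ge\ \frac65-\frac{3a}{5(a+2)}\ >\ \frac65-\frac{8a}{5(3a+5)}.\qquad ∎$$

The leaves of a star give the 0–1 loss of [7], and a path gives the distance-based losses of [8]. The theorem also covers taxonomies and all ultrametrics. Property (7) is a form of the integrality of facility location on trees, due to Kolen [16].

### 4.2 The Optimal Error in Continuous Domains

Let $X=Y=[0,1]^n$ and $\ell(x,y)=\|x-y\|_2^p$ with $p\ge1$. Assume that the prior has a continuous positive density $\pi$. LDP is now required for all Borel sets of outputs. Let $v$ be the volume of the unit ball, and put
$$\theta=\frac p{n+p},\qquad \zeta_0=(1-\theta)\,v^{-p/n}.$$
Zador's theorem [10, Theorem 6.2] states that the following limit exists and is positive:
$$\zeta=\lim_{k\to\infty}k^{p/n}\inf_{|S|\le k}\int_{[0,1]^n}d(x,S)^p\,dx. \tag{9}$$

**Theorem 4.** *As $\epsilon\to\infty$,*
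$$\mathrm{OPT}\sim(\theta v\,e^{\epsilon})^{-\theta}\int\pi(x)^{1-\theta}D(x)^{\theta}\,dx,\qquad \frac{\mathrm{RR}}{\mathrm{OPT}}\to\Big(\frac{\zeta}{\zeta_0}\Big)^{1-\theta}.$$
*The optimum is attained asymptotically by weighted BRR with weight density $1/(v\,r(y)^n)$, where*
$$r(y)=\Big(\frac{D(y)}{\theta v\,a\,\pi(y)}\Big)^{1/(n+p)}. \tag{10}$$

The proof is in Appendix A.2. A fractional codebook can serve each input from a ball centered at that input, whereas the cells of an ordinary codebook must tile the space. This is why $\mathrm{OPT}$ is explicit in every dimension, even where $\zeta$ is unknown.

In the plane, $\zeta$ is the $p$-th moment of the regular hexagon of unit area [10, Theorem 8.15]. This gives the following values.

| Loss in the plane | $\zeta$ | $\zeta_0$ | limit of $\mathrm{RR}/\mathrm{OPT}$ |
|---|---|---|---|
| distance | 0.37720 | 0.37613 | 1.0019 |
| squared distance | 0.16038 | 0.15915 | 1.0038 |

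### 4.3 CRR with General Utilities

We now drop the metric. This covers similarity scores such as the Jaccard coefficient used in [24].

**Theorem 5.** *Let $M$ be any $\epsilon$-LDP mechanism.*

1) *There is a mixed CRR $M'$ with budget $\epsilon$ such that $M'(y\mid x)\ge(1-1/e)M(y\mid x)$ for all $x,y$. Thus it retains a $1-1/e$ fraction of every nonnegative expected utility.*

2) *$M$ equals a mixed CRR whose budget $\epsilon'$ satisfies*
$$e^{\epsilon'}-1\le(1+1/\epsilon)\big(\epsilon+\ln(1+\epsilon)+2\big)(e^\epsilon-1).$$
*Hence $\epsilon'\le\epsilon+\ln\epsilon+o(1)$ as $\epsilon\to\infty$.*

3) *There is a mixed CRR with budget at most $\epsilon+\ln2$ and one extra codeword $\bot$ with the following property. It releases $\bot$ with a probability that is at most $1/2$ and independent of $x$. Otherwise its output has law $M(\cdot\mid x)$.*

*Neither the utility fraction $1-1/e$ nor the budget $\epsilon+\ln\epsilon+o(1)$ can be improved.*

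*Proof.* Write $M=M_{\mu,z}$, and put $t=1/|\mu|$ and $\nu=t\mu$. Draw the codewords $y_i$ independently from $\nu$, along with independent uniform marks $U_i\in[0,1]$. Input $x$ *accepts* index $i$ if $U_i\le z_{xy_i}/\mu_{y_i}$. Each index is accepted with probability $t$, and an accepted codeword has law $z_{x\cdot}$.

For 1), let the length $k$ be $\lfloor|\mu|\rfloor$ or $\lceil|\mu|\rceil$, with mean $|\mu|$. Encode $x$ by its first accepted index, or by $1$ if there is none. The latter has probability
$$(1-t)^{\lfloor|\mu|\rfloor}\big(1-t(|\mu|-\lfloor|\mu|\rfloor)\big)\le e^{-1}.$$
Theorem 1(2) gives a mixed CRR $M_{\mu,z'}$ with $z'\ge(1-1/e)z$.

For 2), fix $k$. Encode $x$ by its first accepted index below $k$, or by $k$ if there is none. With $\delta=(1-t)^{k-1}$ and $a'=e^{\epsilon'}-1$, the output has law
$$\nu+\frac{a'(1-\delta)}{a'+k}(z_{x\cdot}-\nu),\qquad\text{while}\qquad M(\cdot\mid x)=\nu+\frac{at}{1+at}(z_{x\cdot}-\nu).$$
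These agree when $a'=akt/(1-\delta(1+at))$. Choose $k=1+\lceil(\epsilon+\ln(1+\epsilon))/t\rceil$. Then $\delta(1+at)\le1/(1+\epsilon)$ and $kt\le\epsilon+\ln(1+\epsilon)+2$, which gives the bound.

For 3), draw $k=\lceil|\mu|\rceil$ codewords and append $\bot$. Encode $x$ by its first accepted index, or by $\bot$ if there is none. Put $\eta=1-(1-t)^k\ge1/2$ and $a'=akt/\eta$.

The inequality $(1-t)^{k-1}(1+(k-1)t)\le1$ gives $kt/\eta\le1+(k-1)t\le2$, so $a'\le2a$. Each $y\in Y$ is released with probability
$$\frac{kt\,(\mu_y+az_{xy})}{a'+k+1},$$
which is proportional to $M(y\mid x)$. These probabilities sum to $(k+a'\eta)/(a'+k+1)\ge1/2$.

Sharpness is proved in Section 5.2. ∎

Claim 3) extends the comparison to many users. Consider a protocol on i.i.d. users, each of whom answers one $\epsilon$-LDP query, possibly chosen adaptively. Repeat each query with a fresh user until the answer is not $\bot$. This reproduces the protocol exactly using only GRR, with budget at most $\epsilon+\ln2$ and at most twice as many users in expectation.

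## 5 Worst-Case Evaluations

The first two evaluations use a set system of the kind used by Guha and Khuller [11]. Let $V$ have $s^2+s$ elements, and let $\mathcal A$ be the family of all its $s$-subsets.

The weights $\mu_y=1/s$ and $z_{Ay}=\mathbf 1[y\in A]/s$ form a fractional codebook with $|\mu|=s+1$. On the other hand, a uniform $A\in\mathcal A$ misses any fixed set of at most $k=\lambda s$ elements with probability at least
$$\prod_{i=0}^{s-1}\Big(1-\frac{k}{s^2+s-i}\Big)_+\ \ge\ \psi_s(\lambda):=(1-\lambda/s)_+^s. \tag{11}$$
As $s\to\infty$, $\psi_s(\lambda)\to e^{-\lambda}$ uniformly on $[0,\infty)$.

### 5.1 Metric Losses

We prove Theorem 2(3). Put $\gamma=\gamma_p$ and $\kappa=\gamma-1$.

Define $d(A,y)=1$ if $y\in A$ and $d(A,y)=3$ otherwise. Distinct sets are at distance $2$, as are distinct elements. Add a point $o$ at distance $L=(\kappa s)^{1/p}$ from every other point. For large $s$ we have $L\ge3$, and this is a metric.

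Take $X=\mathcal A\cup\{o\}$, $Y=V\cup\{o\}$ and $a=s^2$. The prior puts mass $1/2$ on $o$ and spreads the rest uniformly on $\mathcal A$. The distant point makes all codewords almost equally noisy:
$$\kappa s\le2D(y)\le\kappa s+3^p\qquad(y\in Y).$$
Extend the fractional codebook by $\mu_o=z_{oo}=1$. Then (4) gives
$$2\,\mathrm{OPT}\le1+\frac{(s+2)(\kappa s+3^p)}{s^2}\ \longrightarrow\ \gamma.$$

By (2) and (11), a CRR with $k=\lambda s$ codewords has
$$2Q_\pi\ge\frac{1+(3^p-1)\psi_s(\lambda)+\kappa\lambda}{1+\lambda/s}.$$
For $\lambda\ge\sqrt s$ this is at least $\kappa\sqrt s/2$. For $\lambda\le\sqrt s$ the denominator tends to $1$ uniformly. Hence
$$\liminf_{s\to\infty}2\,\mathrm{RR}\ge\min_{\lambda\ge0}\big[1+(3^p-1)e^{-\lambda}+\kappa\lambda\big].$$
By (1), the minimum is attained at $\lambda=\gamma$ and equals $\gamma^2$. Therefore $\liminf\mathrm{RR}/\mathrm{OPT}\ge\gamma_p$. ∎

A constant gap remains when $X=Y$. Allow every point as both input and output, with the same prior. A set that misses the codebook and is not itself a codeword now has loss at least $2^p$. For $k\le s^{3/2}$, only a vanishing fraction of the sets are codewords. The same argument, with $2^p$ in place of $3^p$ in (1), gives the lower bounds $1.278$ for $p=1$ and $1.603$ for $p=2$.

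### 5.2 General Utilities

**The fraction $1-1/e$.** Take $X=\mathcal A$ with the uniform prior, $Y=V$, and utility $\mathbf 1[y\in A]$. Let $u=e-2$ and $a=us$. The fractional codebook has utility
$$\frac{1+a}{a+s+1}\ \longrightarrow\ \frac u{u+1}.$$
The tangent line at $\lambda=1$ gives $1-e^{-\lambda}\le(u+\lambda)/e$. So a CRR with $k=\lambda s$ codewords has utility at most
$$\frac1{s+1}+\frac{u\,(1-\psi_s(\lambda))}{u+\lambda}\le\frac ue+o(1),$$
uniformly in $\lambda$. The limiting ratio is at most $(u+1)/e=1-1/e$.

**The overhead $\ln\epsilon$.** Let $\epsilon>1$ and $t=1/\lceil\epsilon\rceil$. Let the input be a uniform $tN$-subset $A$ of an $N$-element set, and let $M$ be BRR with high-weight set $A$. Its output lies outside $A$ with probability $(1-t)/(1+at)$.

Suppose that a mixed CRR with $a'=e^{\epsilon'}-1$ equals $M$. Then one of its codebooks, of length $k$ say, satisfies
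$$\frac{k(1-t)+a'\Pr[A\text{ misses }S]}{a'+k}\le\frac{1-t}{1+at}.$$
This forces both $a'\ge akt$ and $\Pr[A\text{ misses }S]\le1/(1+at)$.

For fixed $k$, the least possible miss probability tends to $(1-t)^k$ as $N\to\infty$. So for large $N$ we must have $(1-t)^k\le1/(1+at)$. Since $-\ln(1-t)\le t/(1-t)$,
$$a'/a\ \ge\ kt\ \ge\ (1-t)\ln(1+at)=(1-o(1))\,\epsilon.$$
Thus $\epsilon'\ge\epsilon+\ln\epsilon-o(1)$. This completes the proof of Theorem 5. ∎

### 5.3 Comparison with Unweighted BRR

BRR has no constant-factor guarantee, even on the line with the uniform prior and the best choice of $m$. Place $s^2$ points near $0$, $s^2$ points near $1$ and $s$ points near $2$, in clusters of diameter $s^{-2}$. Take $\ell=d$ and $a=s^2$. CRR with one codeword per cluster has error $O(s^{-2})$.

If $m\le2s$, BRR releases each candidate with probability at least $1/(5s^3)$. Every input then leaves its cluster with probability at least $1/(5s)$.

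If $m>2s$, an input in the small cluster leaves it with probability at least $1/2$, and that cluster has prior mass at least $1/(3s)$.

In both cases the error is $\Omega(1/s)$, which exceeds the optimum by a factor $\Omega(e^{\epsilon/2})$.

## 6 Related Work

### 6.1 Optimal LDP Mechanisms

Kairouz et al. [14] proved that two-level mechanisms are optimal for a broad class of utilities. Holohan et al. [13] studied the vertices of the LDP polytope, and Nam et al. [19] gave a general framework for reducing the search, particularly under symmetry. Bounding an LDP mechanism between $b$ and $e^\epsilon b$ is a standard device; see, for example, Asi et al. [1]. Theorem 1 adds the normalization that turns these constraints into (3).

The closest results are those of B. Ghazi et al. [7, 8], who proved the optimality of CRR for the 0–1 loss and on the line. The result of [8] also allows asymmetric losses. E. Ghazi et al. [9] proved an analogous theorem for binary hypothesis testing. Zhang et al. [24] and Wang et al. [21] designed distance-aware mechanisms and compared them with GRR on the full domain. We are not aware of an earlier constant-factor comparison between CRR and the optimum in general metric spaces.

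### 6.2 Tools from Other Settings

**Facility location.** The rounding technique and the constants $\gamma_1$ and $\gamma_2$ come from this literature [3, 4, 6, 11, 17]. In particular, Fernandes et al. [6] obtained the factor $2.04$ for squared metrics. The bound on the fallback distance in Appendix A.1 follows Byrka and Aardal [3] and Li [17]. What is new is that these constants govern local privacy, from above and from below.

The approximation threshold $\gamma_1$ for metric facility location has recently been reached; see Hajiaghayi et al. [12] and the references there. We do not use those results. Any guarantee that holds relative to the program (3) transfers through Theorem 2(2).

**Hashing and compression.** Wang et al. [22] combined hashing with GRR for frequency estimation. Bassily and Smith [2] and Feldman and Talwar [5] compressed local randomizers by rejection sampling, which is also the encoder in Theorem 5. Shah et al. [20] and Liu et al. [18] used shared random codebooks with more general distributions on the index. Theorem 5 determines what happens when the index must be privatized by GRR itself.

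## 7 Conclusion

Optimal locally private release is fractional facility location. This identifies an optimal mechanism in every finite domain as a weighted BRR, and it limits what any mechanism can gain over GRR on a codebook. The gain is nothing on trees, asymptotically less than half a percent in the plane, and at most a constant factor in every metric space.

Some constants are not determined here. For $p=1$ our bounds are $\gamma_1$ and $\Gamma$, so they coincide if $\Gamma=\gamma_1$. We also leave open the exact constant throughout $1<p<2$, and the exact constants under the restriction $X=Y$.

## A Proofs

### A.1 Proof of Lemma 1

Write $|E|$ for the length of a set $E$. The drawn points have intensity one everywhere, so $\mathbb Ek_y=\gamma\mu_y$. Independence and the inequality $1-w\le e^{-w}$ give
$$\Pr[E\text{ contains no drawn point}]\le e^{-|E|}. \tag{12}$$

Fix $x$, and write $\ell_x(\omega)$ for its loss at a point $\omega$ of the intervals. Let $F_x\supseteq K_x$ be the initial segment of length $\gamma$ in its ordering. Let $g(s)$ be the loss at position $s\in(0,\gamma]$. This is a nondecreasing, left-continuous step function with $g(1)=H_x$.

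The lengths $\gamma z_{xy}$ are one way to choose total length $\gamma$, so $\int_0^\gamma g\le\gamma\sum_yz_{xy}\ell(x,y)$. It therefore suffices to show that $Z=\min_{y\in S}\ell(x,y)$ satisfies $\mathbb EZ\le\int_0^\gamma g$.

**Step 1: the fallback.** Some selected set $K_c$ meets $K_x$ and has $\sigma_c\le\sigma_x$, possibly with $c=x$. Put
$$T=\int_1^\gamma(g-H_x),\qquad B=\tau(H_x+\sigma_x+\beta T)=\tau\Big[(3-\beta\gamma)g(1)+\beta\int_0^\gamma g\Big].$$
Let $F=\{\omega\in F_x:\ell_x(\omega)\le B\}$, which contains $K_x$. We claim that if $U=K_c\setminus F$ has positive length, then the mean of $\ell_x$ on $U$ is at most $B$.

Let $I=K_c\cap F$, $w=|I|$ and $\rho=\min_I(\ell_x+\ell_c)$. A point of $K_c\cap K_x$ shows that $\rho\le H_x+H_c$. The triangle inequality and convexity give $\ell_x\le\tau(\rho+\ell_c)$ everywhere.

Let $W$ be the mean of $\rho+\ell_c$ on $U$. First,
$$W\le\rho+H_c\le H_x+2H_c. \tag{13}$$
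Next, $\int_I\ell_c\ge w\rho-\int_I\ell_x\ge w\rho-wH_x-T$. Hence
$$(1-w)W=(1-w)\rho+A_c-\int_I\ell_c\le(1-2w)\rho+A_c+wH_x+T.$$
Adding $w$ times the first inequality of (13) yields
$$W\le(1-w)\rho+w(H_x+H_c)+A_c+T\le H_x+H_c+A_c+T. \tag{14}$$
Average (13) and (14) with weights $1-\beta$ and $\beta$. This gives $W\le H_x+\sigma_c+\beta T\le B/\tau$, which proves the claim.

**Step 2: the expected loss.** Let $R=g(\gamma)$ and $m(r)=|\{\omega\in F_x:\ell_x(\omega)\le r\}|\le\gamma$. By (12), $\Pr[Z>r]\le e^{-m(r)}$. We show that
$$\mathbb EZ\le\int_0^Re^{-m(r)}dr+e^{-\gamma}(B-R). \tag{15}$$

If $B<R$, every point outside $F$ has loss greater than $B$. Step 1 then forces $|U|=0$, so $Z\le B$ almost surely. Thus $\mathbb EZ\le\int_0^Be^{-m(r)}dr$, which implies (15) because $e^{-m(r)}\ge e^{-\gamma}$.

If $B\ge R$, then $F=F_x$. The quantity $(Z-R)_+$ vanishes unless $F$ contains no drawn point, an event of probability at most $e^{-\gamma}$. Given that event, the point drawn from $K_c$ is uniform on $U$, where $\ell_x\ge R$. So $\mathbb E(Z-R)_+\le e^{-\gamma}(B-R)$, and (15) follows.

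The integral in (15) is the mean of $g(\min\{\xi,\gamma\})$ for a standard exponential variable $\xi$. Therefore
$$\mathbb EZ\le\int_0^\gamma g(s)e^{-s}ds+e^{-\gamma}B. \tag{16}$$

**Step 3: comparison with $\int_0^\gamma g$.** The right side of (16) is linear in $g$, and $g$ is a nonnegative combination of indicators $\mathbf 1_{(q,\gamma]}$ with $0\le q<\gamma$. It suffices to check these. Put
$$\kappa=\beta\tau e^{-\gamma}=\min\{\tau e^{-\gamma},e^{-1}\}.$$

For $q<1$, the required inequality is
$$e^{-q}+(3\tau-1)e^{-\gamma}-\kappa q\le\gamma-q.$$
The left side minus the right side is convex in $q$. It is nonpositive at $q=0$ and at $q=1$ by (5).

For $q\ge1$, the required inequality is
$$e^{-q}-e^{-\gamma}+\kappa(\gamma-q)\le\gamma-q.$$
Here the left side is at most $2e^{-1}(\gamma-q)$. ∎

### A.2 Proof of Theorem 4

Both $\pi$ and $D$ are continuous and bounded away from zero. So the function $r$ in (10) is $a^{-1/(n+p)}$ times a fixed continuous positive function. Put
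$$J=\int\pi r^p=(\theta va)^{-\theta}\int\pi^{1-\theta}D^\theta.$$
Since $a\sim e^\epsilon$, the first assertion is that $\mathrm{OPT}\sim J$.

**Upper bound on OPT.** Let $\mu$ have density $1/(vr^n)$ on the cube. For large $a$, let $z_x$ be its restriction to the ball about $x$ of $\mu$-mass one. The mechanism $(\mu+az_x)/(a+|\mu|)$ is $\epsilon$-LDP.

A small ball centered in the cube has at least a $2^{-n}$ fraction of its volume in the cube. So the chosen radius is $O(r(x))$, uniformly in $x$. For interior $x$, continuity shows that the radius is $(1+o(1))r(x)$ and that
$$\frac1{r(x)^p}\int\ell(x,y)\,z_x(dy)\to\frac n{n+p}=1-\theta.$$
By (10), $D/(avr^n)=\theta\pi r^p$. Dominated convergence now gives
$$Q_\pi\le\int\pi(x)\int\ell(x,y)\,z_x(dy)\,dx+\frac1a\int D\,d\mu=(1-\theta+o(1))J+\theta J.$$

**Lower bound on OPT.** Fix $\eta\in(0,1)$ and put $\alpha=\eta r^p$. For a constant $h>0$,
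$$\int_{\mathbb R^n}(h-\|u\|^p)_+\,du=\theta v\,h^{1/\theta}.$$
By uniform continuity and (10), uniformly in $y$,
$$a\int\big(\alpha(x)-\ell(x,y)\big)_+\pi(x)\,dx\le(1+o(1))\,\eta^{1/\theta}D(y).$$
Also $\int\alpha\pi\to0$. Hence for large $a$, every $y$, and every measurable $\omega$ with $1\le\omega\le1+a$,
$$\int\big(\ell(x,y)-\alpha(x)\big)\omega(x)\pi(x)\,dx\ \ge\ D(y)-\int\alpha\pi-a\int\big(\alpha-\ell(\cdot,y)\big)_+\pi\ \ge\ 0. \tag{17}$$

An $\epsilon$-LDP mechanism has a jointly measurable density $q(y\mid x)$ with respect to its output law at one fixed input. By Fubini's theorem, for almost every $y$, the essential supremum of $q(y\mid\cdot)$ is at most $1+a$ times its essential infimum. So $q(y\mid\cdot)$ is almost everywhere a nonnegative multiple of such an $\omega$.

Integrating (17) over $y$ gives $Q_\pi\ge\int\alpha\pi=\eta J$. Letting $\eta\to1$ proves that $\mathrm{OPT}\sim J$.

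**The value of RR.** With the nearest-codeword encoder, a codebook of length $k$ has error
$$\frac a{a+k}\,G(S),\qquad G(S)=\int\pi(x)\,d(x,S)^p\,dx+\frac1a\sum_{i=1}^kD(y_i).$$
For $u,u'>0$, the weighted arithmetic–geometric mean inequality gives
$$\min_{t>0}\Big(u\zeta t^{-p/n}+\frac{u't}a\Big)=\Big(\frac{u\zeta}{1-\theta}\Big)^{1-\theta}\Big(\frac{u'}{\theta a}\Big)^\theta=:\Lambda(u,u'). \tag{18}$$
Fix a partition of the domain into congruent subcubes $C$, and write $|C|$ for volume.

For the upper bound, let $t_C$ attain (18) with $u=\max_C\pi$ and $u'=\max_CD$. Then $t_C\to\infty$ as $a\to\infty$. In each $C$, use an asymptotically optimal set of $\lceil t_C|C|\rceil$ points. These may be taken inside $C$ by projection. By (9) and scaling,
$$\mathrm{RR}\le(1+o(1))\sum_C|C|\,\Lambda\big(\max\nolimits_C\pi,\max\nolimits_CD\big).$$

For the lower bound, take codebooks whose error is $(1+o(1))\mathrm{RR}$, which tends to zero. The error is at least $k\min D/(a+k)$. So $k/a\to0$, and the error is asymptotic to $G(S)$. Since $\pi$ is bounded below and $d(\cdot,S)$ is 1-Lipschitz, we also have $\max_xd(x,S)\to0$.

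Shrink each $C$ about its center by a fixed factor $\eta<1$ to obtain $C'$. For large $a$, every point of $C'$ has its nearest codeword in the interior of $C$. The number $k_C$ of codewords in that interior tends to infinity. Apply (9) on $C'$, and then (18) with $t=k_C/|C'|$. This gives
$$G(S)\ge(1-o(1))\sum_C|C'|\,\Lambda\big(\min\nolimits_C\pi,\min\nolimits_CD\big).$$

Finally, let $\eta\to1$ and refine the partition. Since $\zeta_0^{1-\theta}=(1-\theta)^{1-\theta}v^{-\theta}$, we conclude that
$$\mathrm{RR}\sim\int\Lambda\big(\pi(x),D(x)\big)\,dx=(\zeta/\zeta_0)^{1-\theta}J.\qquad ∎$$
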